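# Accelerating Past 1/k² for Maxima of Convex Losses, with an Application to Top Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated ADMM of Kadkhodaie et al. has error $O(1/k^2)$ after $k$ sweeps over the data. Its main application, ranking at the top of a list, minimizes a maximum of $N$ convex losses. We determine, up to a power of $\log N$, how many loss evaluations are needed to minimize such a maximum in high dimension.

For $L$-smooth losses, initial distance $R$ and $K=LR^2/\epsilon$, we give a randomized method that uses $\tilde O(NK^{1/3}+\sqrt{NK})$ evaluations in expectation. This matches a lower bound of Carmon et al. that earlier methods attain only in part of the parameter range. The upper bound needs no Lipschitz constant and holds for every known convex rule for reweighting the losses. With a $\lambda$-strongly convex regularizer and $\kappa=L/\lambda$, halving the error $H$ times takes $\tilde O(N\kappa^{1/3}H^{2/3}+(N+\sqrt{N\kappa})H)$ evaluations, against the classical $O(N\sqrt\kappa H)$. These bounds do not count the work of solving explicit convex subproblems.

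For linear top ranking with bounded features, we also give a method with error $O(1/(\lambda k^3))$ after $k$ sweeps, with constant probability. Each sweep is accompanied by one exactly solved quadratic program on a sample of the negatives.

**Keywords:** Acceleration, Method of Multipliers, Finite Minimax Problems, Ranking on the Top of the List

## 1. INTRODUCTION

On large data sets, an optimization method is judged mainly by how often it must visit the data. Kadkhodaie, Christakopoulou, Sanjabi and Banerjee [12] showed that their accelerated ADMM (A2DM2) has dual gap $O(1/k^2)$ when both objective terms are strongly convex. Applied to ranking at the top of a list, it needs $O(1/\sqrt\epsilon)$ sweeps, as does the specialized TopPush algorithm [15]. We ask how much further such objectives can be accelerated.

The ranking objective has one loss for each negative example and charges only the largest. We therefore study

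$$\min_{w\in\mathcal W}F(w)\overset{\text{def}}{=}\psi(w)+\Phi\big(h_1(w),\dots,h_N(w)\big),\qquad \Phi(v)=\max_{p\in\mathcal P}\{\langle p,v\rangle-\pi(p)\}. \tag{1}$$

Here the losses $h_j$ are convex, $\mathcal P$ is the probability simplex, and the regularizer $\psi$ and penalty $\pi$ are known convex functions. Taking $\pi=0$ gives the maximum. Other choices give the average, the average of the few largest losses, and distributionally robust objectives. After appending a zero loss, every monotone convex $\Phi$ that is 1-Lipschitz in $\ell_\infty$ is covered, including the normalized norm in the $p$-norm push [19].

An *evaluation* returns the value and a subgradient of one loss at one point. Suppose the losses are $L$-smooth, a solution lies within distance $R$, and $K=LR^2/\epsilon$. Nesterov's minimax method [17, §2.3] minimizes the maximum with $O(N\sqrt K)$ evaluations. Lan and Zhang [14] obtain this order for general reweighting. Deterministic methods cannot do better, even for the average [23].

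Carmon, Jambulapati, Jin and Sidford [7, Theorem 3 and Table 1] proved a lower bound for randomized methods. When $\Phi$ is the maximum and the dimension is large enough, success with constant probability requires

$$\Omega\big(NK^{1/3}+\sqrt{NK}\big) \tag{2}$$

evaluations. For nonsmooth $G$-Lipschitz losses their bound is $\Omega(N(GR/\epsilon)^{2/3}+(GR/\epsilon)^2)$. The nonsmooth bound is attained up to logarithms in [2], and [5] extends that method to $f$-divergence reweighting.

For smooth losses a gap remained. The method of [7] attains (2) when $L$ is of order $G^2/\epsilon$. In later work [8], the same authors obtain $\tilde O(NK^{1/3}+(GR/\epsilon)^2)$ evaluations. With $L=G=R=1$, this matches (2) only for $N\ge\epsilon^{-5/3}$, and it improves on Nesterov's bound only for $N\ge\epsilon^{-3/2}$. Both methods depend polynomially on $G/\epsilon$, so restarting them does not give linear convergence.

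In this paper we introduce an Accelerated Sampled Bundle method (ASB) and prove three results.

1. ASB attains (2) within a factor $O(\log^{4/3}N)$, for all $N\ge2$ and $K\ge1$, with no dependence on $G$. Its guarantee holds for every $\Phi$ in (1), and it has a nonsmooth counterpart (Theorem 1).
2. For smooth losses and strongly convex $\psi$, restarts with multiplier updates give linear convergence. The part of the bound that exceeds the usual cost of minimizing an average is sublinear in $\log(1/\epsilon)$ (Theorem 2).
3. A working-set method solves the ranking problem of [12], with bounded features, at a cubic rate with no logarithmic factor (Theorem 3 and Corollary 1).

All three methods solve convex subproblems exactly. In ASB there is about one subproblem per evaluation, so Theorems 1 and 2 are not running-time bounds.

Several ingredients are known. Entropic smoothing is from [18], and acceleration through small balls is from [6]. Linearizing all losses at the center of each ball is the idea of [8]. Refreshing one lower model at a time is the principle of SDCA [20] and MISO [16], and the outer loop resembles accelerated level methods [13]. Our main observation is that, inside a small ball, the error of the smoothed model is at most twice the multiplier-weighted error of the individual models. Refreshing models according to the multipliers then converges linearly, however quickly the multipliers change.

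Section 2 presents ASB and its restarted form. Section 3 treats top ranking, and Section 4 treats block-constrained problems and dirty models. Section 5 concludes.

## 2. ACCELERATED SAMPLED BUNDLE ALGORITHM

Let $N\ge2$. We assume that $\mathcal W\subseteq\mathbb R^d$ is closed and convex, $\psi:\mathcal W\to\mathbb R$ is convex and continuous, and $\pi$ is proper, closed and convex on $\mathcal P$. The losses are convex on $\mathbb R^d$. In the *smooth case* their gradients are $L$-Lipschitz. In the *Lipschitz case* the losses themselves are $G$-Lipschitz. A *tangent* is the affine minorant returned by an evaluation, and $B(y,\rho)$ denotes a closed Euclidean ball.

For $\eta>0$ and $q\in\mathcal P$ with positive entries, define

$$\Phi_{q,\eta}(v)=\max_{p\in\mathcal P}\{\langle p,v\rangle-\pi(p)-\eta\,\mathrm{KL}(p\|q)\},\qquad f=\psi+\Phi_{q,\eta}\circ h. \tag{3}$$

We call the maximizer the *multiplier at $v$*. The function $\Phi_{q,\eta}$ is convex and monotone, so $f$ is convex. Moreover,

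$$f\le F\le f+\eta\ln(1/\min_jq_j). \tag{4}$$

Algorithm 1 approximately minimizes $f$ near a point. Algorithm 2 uses each result either to lower the objective or to move an auxiliary point toward the solution.

**Algorithm 1: Local$(f,y,\rho,\delta)$**

1. Evaluate every loss at $y$, and let the model $m_j$ be the tangent of $h_j$. Write $M=\psi+\Phi_{q,\eta}\circ m$ for the current models.
2. Set $T=8N\lceil\ln4N\rceil$. Draw $\tau$ uniformly from $\{T,\dots,T+8N-1\}$.
3. For $t=0,\dots,\tau$:
   - Let $u$ minimize $M(v)+\delta\|v-y\|^2/\rho^2$ over $\mathcal W\cap B(y,\rho)$. Let $p$ be the multiplier at $m(u)$.
   - If $t<\tau$, draw $j$ with probability $(p_j+1/N)/2$. Replace $m_j$ by its maximum with the tangent of $h_j$ at $u$.
4. Evaluate every loss at $u$. Return $u$ if $f(u)-M(u)\le\delta$. Otherwise go to step 1.

**Algorithm 2: Descend$(f,w,z,R,\Delta)$**

1. Let $k$ be the ceiling of
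$$\max\Big\{\Big(\frac{LR^2}{\eta}\Big)^{1/3},\ 2\sqrt{\frac{LR^2}{N\Delta}}\Big\}\quad\text{or}\quad\max\Big\{\Big(\frac{2GR}{\eta}\Big)^{2/3},\ \frac{512\,G^2R^2}{N\Delta^2}\Big\} \tag{5}$$
in the smooth or Lipschitz case, respectively. Set $\rho=Rk^{-3/2}$ and $\delta=\Delta/(4k)$.
2. Repeat $5k$ times:
   - Set $y=(1-1/k)w+z/k$ and $u=\text{Local}(f,y,\rho,\delta)$.
   - If $f(u)\le f(w)-\delta$, set $w\leftarrow u$.
   - Otherwise, if $u\ne y$, replace $z$ by the projection of $z+k\rho\,(u-y)/\|u-y\|$ onto $\mathcal W$.
3. Return $w$.

ASB takes $w_0\in\mathcal W$, $R$ and $\epsilon$ as input. It first replaces each loss in (1) by its tangent at $w_0$, and lets $w$ minimize the result over $\mathcal W\cap B(w_0,R)$. It sets $\Delta=LR^2/4$ in the smooth case and $\Delta=GR$ in the Lipschitz case. While $2\Delta>\epsilon$, it performs

$$w\leftarrow\text{Descend}(f,w,w_0,R,\Delta),\qquad\Delta\leftarrow3\Delta/4,$$

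where $f$ uses uniform $q$ and $\eta=\Delta/(2\ln N)$.

**Theorem 1.** *With probability one, ASB returns $w\in\mathcal W$ such that*

$$F(w)\le\min_{\mathcal W\cap B(w_0,R)}F+\epsilon.$$

*In the smooth case with $K=LR^2/\epsilon\ge1$, the expected number of evaluations is*

$$O\Big(\big[N(K\log N)^{1/3}+\sqrt{NK}\big]\log N\Big). \tag{6}$$

*In the Lipschitz case with $\epsilon\le GR$, it is*

$$O\Big(\big[N(GR\log N/\epsilon)^{2/3}+(GR/\epsilon)^2\big]\log N\Big).$$

*The constants are absolute.*

**Proof.** The argument rests on the following lemma, which is proved in the appendix.

**Lemma 1.** *Let $y\in\mathcal W$. In the smooth case assume $L\rho^2\le\min\{\eta,N\delta\}$. In the Lipschitz case assume $2G\rho\le\eta$ and $32G^2\rho^2\le N\delta^2$. Then Algorithm 1 stops after $O(N\log N)$ evaluations in expectation.*

Substituting $\rho=Rk^{-3/2}$ and $\delta=\Delta/(4k)$ shows that (5) guarantees these assumptions. A call to Algorithm 2 therefore costs $O(kN\log N)$ evaluations in expectation. The next lemma describes its progress.

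**Lemma 2.** *Let $w,z,x\in\mathcal W$ and $f_\star\in\mathbb R$ satisfy $\|z-x\|\le R$, $f(x)\le f_\star$ and $f(w)\le f_\star+2\Delta$. Then Algorithm 2 returns a point of value at most $f_\star+\Delta$.*

*Proof of Lemma 2.* Suppose not. Since $f(w)$ never increases, $f(w)>f_\star+\Delta$ throughout. Fewer than $\Delta/\delta=4k$ iterations can then update $w$.

Consider any other iteration. Let $M$ be the final model of its call to Local, and set $v=(1-1/k)w+x/k$. Since $M\le f$ and $f$ is convex,

$$M(v)\le f(v)<f(w)-4\delta,\qquad M(u)\ge f(u)-\delta>f(w)-2\delta. \tag{7}$$

The ball constraint is strictly satisfied at $y\in\mathcal W$, so it has a Lagrange multiplier. Thus $u$ minimizes $M+\nu\|\cdot-y\|^2$ over $\mathcal W$ for some $\nu\ge\delta/\rho^2$, and $\nu=\delta/\rho^2$ if $\|u-y\|<\rho$. Optimality and (7) give

$$2\nu\langle u-y,v-u\rangle\ge M(u)-M(v)>2\delta. \tag{8}$$

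In particular $u\ne y$. Put $g=(u-y)/\|u-y\|$. If $\|u-y\|=\rho$, then (8) gives $\langle g,v-u\rangle>0$. If $\|u-y\|<\rho$, it gives $\langle g,v-u\rangle>\rho$. In both cases $\langle g,v-y\rangle>\rho$.

Since $v-y=(x-z)/k$, we obtain $\langle g,x-z\rangle>k\rho$. Consequently

$$\|z+k\rho g-x\|^2<\|z-x\|^2-k^2\rho^2=\|z-x\|^2-R^2/k.$$

Projection onto $\mathcal W$ does not increase the distance to $x$. So there are fewer than $k$ iterations of this kind, and fewer than $5k$ in total. This contradiction proves the lemma.

Now let $x$ minimize $F$ over $\mathcal W\cap B(w_0,R)$. On this ball, each tangent at $w_0$ underestimates its loss by at most $LR^2/2$ or $2GR$. Hence $F(w)\le F(x)+2\Delta$ after initialization.

If this inequality holds before a call to Descend, then Lemma 2 with $f_\star=F(x)$ and (4) give

$$F(w)\le F(x)+\Delta+\eta\ln N=F(x)+2\cdot\tfrac34\Delta$$

after the call. The inequality is therefore preserved, and the output is $\epsilon$-accurate.

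The first term in (5) is always at least one, and both terms grow geometrically from call to call. The last call has $\Delta>\epsilon/2$. Summing $O(kN\log N)$ over the calls gives the stated bounds. □

In the smooth case, a budget of $tN$ evaluations thus gives error $\tilde O\big(LR^2(t^{-3}+N^{-1}t^{-2})\big)$. This is consistent with the $1/k^2$ lower bound for gradient methods, because ASB evaluates different losses at different points.

### 2.1 ASB with Restarting and Multiplier Updates

Suppose now that the losses are $L$-smooth and $\psi$ is $\lambda$-strongly convex. Let $\kappa=L/\lambda$, and let $w^*$ be the minimizer, with value $F^*$.

At each restart we move the center $q$ of the smoothing to the current multiplier, as in the exponential method of multipliers [22]. We also mix in a little of the uniform distribution, as in [11].

Fix an integer $H\ge2$ and a point $w_0\in\mathcal W$ with $F(w_0)-F^*\le\epsilon_0$. Put

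$$\Lambda=\ln(NH),\qquad\epsilon_s=2^{-s}\epsilon_0,\qquad\eta_s=\frac{\epsilon_s}{2\Lambda},\qquad r_s=4\sqrt{\frac{\epsilon_s}{\lambda H}}.$$

Let $q_1$ be uniform, and let $f_s$ be the function (3) with parameters $q_s,\eta_s$.

**Algorithm 3: ASB+Restart.** For $s=1,\dots,H$:

1. Try the radii $R=r_s,2r_s,4r_s,\dots$ in turn.
   - Start from $w=w_{s-1}$. Apply $w\leftarrow\text{Descend}(f_s,w,w_{s-1},R,\Delta)$ for $\Delta=2\epsilon_s,\epsilon_s,\epsilon_s/2,\dots$, ending with the first $\Delta\le\epsilon_s/H$.
   - If $\|w-w_{s-1}\|\le R/2$, accept this radius and set $w_s=w$.
2. Let $p_s$ be the multiplier of $f_s$ at $h(w_s)$. Set $q_{s+1}=(1-1/H)p_s+\mathbf 1/(NH)$.

**Theorem 2.** *For $L$-smooth losses and $\lambda$-strongly convex $\psi$, Algorithm 3 returns, with probability one, a point with $F(w_H)-F^*\le2^{-H}\epsilon_0$. The expected number of evaluations is*

$$O\Big(\big[N\kappa^{1/3}H^{2/3}+(N+\sqrt{N\kappa})H\big]\log^4(NH)\Big).$$

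**Proof.** *Accuracy.* Assume $F(w_{s-1})-F^*\le\epsilon_{s-1}$. Every entry of $q_s$ is at least $1/(NH)$, so (4) gives

$$F-\epsilon_s/2\le f_s\le F.$$

Hence $f_s(w_{s-1})-\min f_s\le4\epsilon_s$.

Let $\hat w_s$ minimize $f_s$ over $\mathcal W$, and let $x_R$ minimize it over $\mathcal W\cap B(w_{s-1},R)$. By Lemma 2, the trial with radius $R$ ends with $f_s(w)\le f_s(x_R)+\epsilon_s/H$.

If the radius is accepted, then $w$ lies in the ball, and strong convexity gives $\|w-x_R\|<r_s/2\le R/2$. So $x_R$ is in the open ball and equals $\hat w_s$. Therefore

$$f_s(w_s)\le\min f_s+\epsilon_s/H\le F^*+\epsilon_s/H, \tag{9}$$

and $F(w_s)-F^*\le\epsilon_s$.

Conversely, if $R\ge2\|\hat w_s-w_{s-1}\|+r_s$, then $x_R=\hat w_s$ and $\|w-\hat w_s\|<r_s/2$, so the radius is accepted. The accepted radius thus satisfies

$$R_s\le4\|\hat w_s-w_{s-1}\|+2r_s\le4\|w_s-w_{s-1}\|+4r_s. \tag{10}$$

*Total movement.* By the minimax theorem and strong convexity, some $p^*\in\mathcal P$ satisfies

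$$\psi(w)+\langle p^*,h(w)\rangle-\pi(p^*)\ge F^*+\frac\lambda2\|w-w^*\|^2\qquad\text{for all }w\in\mathcal W.$$

Apply Lemma 3(a) of the appendix at $h(w_s)$ with $p'=p^*$, and use (9):

$$\frac\lambda2\|w_s-w^*\|^2\le\frac{\epsilon_s}H+\eta_s\big[\mathrm{KL}(p^*\|q_s)-\mathrm{KL}(p^*\|p_s)\big].$$

Since $q_{s+1}\ge(1-1/H)p_s$, we have $\mathrm{KL}(p^*\|q_{s+1})\le\mathrm{KL}(p^*\|p_s)+2/H$. Dividing by $\epsilon_s$ and summing gives

$$\sum_{s=1}^H\frac{\lambda\|w_s-w^*\|^2}{2\epsilon_s}\le1+\frac{\ln N+2}{2\Lambda}\le3.$$

The corresponding term for $s=0$ is at most one. Together with (10), this shows that the numbers $b_s=\lambda R_s^2/\epsilon_s$ satisfy $\sum_sb_s=O(1)$ on every run.

*Cost.* Since $R_s^2/r_s^2=O(H)$, stage $s$ makes $O(\log^2H)$ calls to Descend. By (5), each has

$$k=O\Big(1+(\kappa\Lambda b_s)^{1/3}+\sqrt{\kappa Hb_s/N}\Big).$$

Hölder's inequality gives $\sum_sb_s^{1/3}=O(H^{2/3})$ and $\sum_sb_s^{1/2}=O(H^{1/2})$. Summing the costs $O(kN\log N)$ proves the theorem. □

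The term $(N+\sqrt{N\kappa})H$ is the usual accelerated cost of minimizing an average of smooth losses [23]. Up to logarithms, replacing the average by any $\Phi$ in (1) adds at most $N\kappa^{1/3}H^{2/3}$ evaluations.

## 3. TOP RANKING OPTIMIZATION

For linear scoring functions, the subproblems of ASB are about as large as the ranking problem itself. This section obtains a cubic rate with subproblems that contain only a sample of the negatives.

### 3.1 Related Work

Infinite Push [1] and TopPush [15] penalize positives scored below the top negative. TopPush and A2DM2 [12] converge at rate $1/k^2$, while adding one cut per sweep gives $1/k$ [21]. Restarting the method of [7] gives a cubic rate up to logarithmic factors when the number of losses is large. The method below removes those factors and uses no momentum.

Its sampling scheme is Clarkson's [9], with the large weight increments of [4], and we analyze it by the argument of [10]. Assadi [3] exploits the fact that such a scheme violates each constraint only rarely. We combine this fact with strong convexity and a harmonic weighting of the iterates.

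### 3.2 Bipartite Ranking

Let $x_1^+,\dots,x_m^+$ be the positive examples and $x_1^-,\dots,x_N^-$ the negative examples, all of norm at most one. Let $\ell(z)=([1+z]_+)^2$. Since $\ell$ is nondecreasing, the objective of [12, Eq. (11)] equals

$$P(w)=\frac\lambda2\|w\|^2+\max_jh_j(w),\qquad h_j(w)=\frac1m\sum_{i=1}^m\ell\big(w^T(x_j^--x_i^+)\big). \tag{11}$$

We first allow arbitrary convex $G$-Lipschitz losses in $P$. Section 3.4 returns to these particular losses.

### 3.3 A Working-Set Method for Ranking

Let $k\ge2$ be a power of two, let $r\ge1$ be an integer, and let $\beta\in(0,1)$. Put $C=(eN/\beta)^{1/(r+1)}$ and $S=\lceil(d+1)kC\rceil$.

**Algorithm 4: Working sets with harmonic averaging**

1. Set all weights $\omega_j=1$, set $W_0=\emptyset$, and pick $j_0\in\arg\max_jh_j(0)$.
2. For $t=1,\dots,k$:
   - Form $W_t$ by adding to $W_{t-1}$ the index $j_{t-1}$ and $S$ independent indices drawn proportionally to $\omega$.
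   - Let $w_t$ minimize $\frac\lambda2\|w\|^2+\max_{j\in W_t}h_j(w)$. Set $a_t=\max_{j\in W_t}h_j(w_t)$.
   - Pick $j_t\in\arg\max_jh_j(w_t)$ and set $v_t=h_{j_t}(w_t)-a_t$. If $v_t=0$, return $w_t$.
   - Multiply $\omega_j$ by $C$ for each *violated* index, meaning $h_j(w_t)>a_t$.
3. Return the average of $w_t$ over $k/2<t\le k$, with weights proportional to $1/v_t$.

**Theorem 3.** *If the losses are convex and $G$-Lipschitz on $\mathbb R^d$, then with probability at least $1-\beta$ the output of Algorithm 4 satisfies*

$$P(w)-\min P\le\frac{800\,r^2G^2}{\lambda k^3}.$$

**Proof.** An early return is exactly optimal. In that event, freeze the weights for the remaining rounds.

*Each index is rarely violated.* Condition on the past, and draw $S+1$ indices in round $t$ instead of $S$. By the optimality condition and Carathéodory's theorem, some set of at most $d+1$ indices already determines the value of the resulting subproblem. Deleting any other draw leaves the value and the unique minimizer unchanged. So at most $d+1$ draws are violated by the solution computed without them.

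By exchangeability, the expected fraction of weight violated by $w_t$ is at most $(d+1)/(S+1)$. The expected total weight therefore grows by a factor of at most $1+1/k$ per round, and ends below $eN$. An index violated $r+1$ times has weight $eN/\beta$. By Markov's inequality, with probability at least $1-\beta$ no index is violated more than $r$ times. Assume this event, and assume there is no early return.

*Violations force progress.* Let $P_t$ be the value of subproblem $t$, and put $D_t=\min P-P_t\ge0$. Define subproblem $k+1$ using $W_k\cup\{j_k\}$. Since $j_0\in W_1$, the Lipschitz bound gives $D_1\le G^2/(2\lambda)$.

Write $\gamma_t=P_{t+1}-P_t$. Strong convexity gives $\gamma_t\ge\frac\lambda2\|w_{t+1}-w_t\|^2$. Optimality gives $\|\lambda w_t\|\le G$. Since $j_t\in W_{t+1}$,

$$P_{t+1}\ge\frac\lambda2\|w_{t+1}\|^2+h_{j_t}(w_{t+1})\ge P_t+v_t-2G\|w_{t+1}-w_t\|.$$

Using $\gamma_t\le D_1$, we conclude that

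$$v_t\le\gamma_t+2G\sqrt{2\gamma_t/\lambda}\le5G\sqrt{\gamma_t/(2\lambda)}. \tag{12}$$

*Averaging.* For $2T\le k$, let $\bar w_T$ average the iterates $T<t\le2T$ with weights proportional to $1/v_t$. All sums below run over this range.

For every $j$, the quantity $\frac\lambda2\|w_t\|^2+h_j(w_t)$ is at most $P_{2T}$ when $j$ is not violated. It is at most $P_{2T}+v_t$ in the remaining rounds, of which there are at most $r$. Convexity gives

$$P(\bar w_T)-P_{2T}\le\frac r{\sum_t1/v_t}.$$

By Hölder's inequality, $T^3\le(\sum_tv_t^2)(\sum_t1/v_t)^2$. Combining this with (12) and setting $A=25r^2G^2/(2\lambda)$ yields

$$D_{2T}\le P(\bar w_T)-P_{2T}\le\sqrt{AD_T/T^3}. \tag{13}$$

We have $D_1\le64A$. If $D_T\le64A/T^3$, then the right side of (13) is at most $64A/(2T)^3$. By induction over powers of two, $P(\bar w_{k/2})-P_k\le64A/k^3$. Since $P_k\le\min P$, the theorem follows. □

### 3.4 Computational Complexity

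**Corollary 1.** *Consider the ranking problem (11) with examples of norm at most one and $0<\lambda,\epsilon\le1$. Fix $r$ and $\beta$. With probability at least $1-\beta$, an $\epsilon$-accurate solution is found in $k=O((\lambda\epsilon)^{-1/3})$ sweeps of $O(d(m+N))$ operations each. In addition, the method samples and exactly solves $k$ instances of (11), each with all the positives and $O(dk^2N^{1/(r+1)})$ negatives.*

**Proof.** The function $\sqrt{h_j}$ is convex and 2-Lipschitz. Let $\varphi(t)=t^2$ for $0\le t\le2$ and $\varphi(t)=4t-4$ for $t>2$. Then $\varphi(\sqrt{h_j})$ is convex and 8-Lipschitz. It is at most $h_j$, and equals $h_j$ wherever its own value is at most 4.

Since $P(0)=1$, replacing the losses in this way preserves the solution of every subproblem and the value of every $\epsilon$-accurate point. Apply Theorem 3 with $G=8$.

If $a_t=0$, all losses in $W_t$ have zero gradient at $w_t$. This forces $w_t=0$ and $a_t=1$, so in fact $a_t>0$. Now $h_j(w_t)$ is a nondecreasing function of the score $w_t^Tx_j^-$, and is strictly increasing where positive. The violated indices are therefore exactly the negatives scored above all of $W_t$, and $j_t$ is a top-scored negative. One sweep finds these indices and $v_t$. □

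The sweeps cost $O(d(m+N)(\lambda\epsilon)^{-1/3})$ operations in total, against $O(d(m+N)/\sqrt\epsilon)$ for fixed $\lambda$ in [12, 15]. The additional instances are convex quadratic programs. They are small relative to the data when the negatives are sufficiently numerous.

## 4. ASB FOR DIRTY MODELS

Dirty models explain an observation as a sum of structured components. Allowing the weights of the components to be optimized gives

$$\min_{p\in\mathcal P,\ x_1,\dots,x_N}\ \pi(p)+\sum_jp_jf_j(x_j)\quad\text{subject to}\quad\sum_jp_jA_jx_j=c. \tag{14}$$

When $\pi$ forces uniform weights, this is a rescaled $N$-block version of the problem solved by A2DM2. When $\pi=0$ and $f_j=\frac12\|\cdot\|^2$, the substitution $z_j=p_jx_j$ gives the group-sparse problem of minimizing $\frac12(\sum_j\|z_j\|)^2$ subject to $\sum_jA_jz_j=c$.

Minimizing the Lagrangian of (14) over $x$ and then $p$ gives the dual function

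$$D(w)=\langle w,c\rangle-\Phi\big(f_1^*(A_1^Tw),\dots,f_N^*(A_N^Tw)\big).$$

Suppose each $f_j$ is proper, closed and $\sigma_j$-strongly convex. Then $-D$ has the form (1) with $L=\max_j\|A_j\|^2/\sigma_j$. One evaluation is one block minimization $\min_x\{f_j(x)-\langle w,A_jx\rangle\}$.

If $D$ has a maximizer within distance $R$ of $w_0$ and $\epsilon\le LR^2$, Theorem 1 gives dual gap at most $\epsilon$. The expected number of block minimizations is (6). This is the error measure used in [12].

## 5. CONCLUSIONS

In high dimension, the randomized evaluation complexity of minimizing a maximum of $N$ smooth convex losses is $NK^{1/3}+\sqrt{NK}$, up to a factor $O(\log^{4/3}N)$. The upper bound holds for every reweighting in (1), and it leads to linear convergence when the regularizer is strongly convex. For top ranking with bounded features, a working-set method converges at a cubic rate in the number of sweeps.

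We do not know whether the exponent of $H$ in Theorem 2 is optimal, or whether the subproblems of ASB can be made cheap. The lower bound (2) concerns black-box losses and does not show that Corollary 1 is optimal for linear ranking. We report no experiments.

## APPENDIX

We first record the standard three-point inequality for relative entropy and its consequence for (3).

**Lemma 3.** *Let $p$ be the multiplier at $v$.*

*(a) For every $p'\in\mathcal P$ with $\pi(p')<\infty$,*

$$\langle p',v\rangle-\pi(p')-\eta\,\mathrm{KL}(p'\|q)\le\Phi_{q,\eta}(v)-\eta\,\mathrm{KL}(p'\|p).$$

*(b) For every $\xi\in\mathbb R^N$,*

$$\langle p,\xi\rangle\le\Phi_{q,\eta}(v+\xi)-\Phi_{q,\eta}(v)\le\eta\ln\sum_jp_je^{\xi_j/\eta}.$$

*If $0\le\xi_j\le\eta$ for all $j$, the right side is at most $2\langle p,\xi\rangle$.*

**Proof.** The derivative of $\mathrm{KL}(\cdot\|q)$ at $p$ in the direction $p'-p$ is

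$$\mathrm{KL}(p'\|q)-\mathrm{KL}(p'\|p)-\mathrm{KL}(p\|q).$$

By optimality of $p$ and convexity of $\pi$, this derivative times $\eta$ is at least $\langle p'-p,v\rangle-\pi(p')+\pi(p)$. In particular it is finite, and rearranging gives (a).

The lower bound in (b) follows by using $p$ in the maximum at $v+\xi$. For the upper bound, add $\langle p',\xi\rangle$ to both sides of (a) and use

$$\max_{p'}\{\langle p',\xi\rangle-\eta\,\mathrm{KL}(p'\|p)\}=\eta\ln\sum_jp_je^{\xi_j/\eta}.$$

The last claim follows from $e^t\le1+2t$ on $[0,1]$. □

**Proof of Lemma 1.** Consider one attempt, with the loop in step 3 continued indefinitely. Let $\mathcal C=\mathcal W\cap B(y,\rho)$. Let $V_t$ be the value of the subproblem at iteration $t$, and let $V^*$ be its value with $M$ replaced by $f$. At that iteration, write

$$\xi_j=h_j(u)-m_j(u),\qquad\Gamma_t=f(u)-M(u),\qquad X_t=V^*-V_t.$$

Then $0\le X_t\le\Gamma_t$.

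*The model error.* Each model dominates the tangent at $y$. So $\xi_j\le L\rho^2/2$ in the smooth case and $\xi_j\le2G\rho$ in the Lipschitz case. In both cases the hypotheses give $0\le\xi_j\le\min\{\eta,N\delta\}$. By Lemma 3(b),

$$\Gamma_t\le2\langle p,\xi\rangle,\qquad X_0\le N\delta. \tag{15}$$

*The new tangent.* Let $l_j$ be the tangent of $h_j$ at $u$. We claim that, for every $v$,

$$l_j(v)-m_j(v)\ge\frac{\xi_j}2-\frac\delta{32}-\frac{N\delta}{\rho^2}\|v-u\|^2. \tag{16}$$

The function $\chi=m_j-l_j$ is convex, and $\chi(u)=-\xi_j$. In the smooth case, $\chi\le h_j-l_j\le\frac L2\|\cdot-u\|^2$. Hence

$$\chi(v)\le\tfrac12\chi(u)+\tfrac12\chi(2v-u)\le-\frac{\xi_j}2+L\|v-u\|^2.$$

In the Lipschitz case, $\chi$ is $2G$-Lipschitz, so

$$\chi(v)\le-\xi_j+\frac\delta{32}+\frac{32G^2}\delta\|v-u\|^2.$$

The hypotheses give (16) in both cases.

*The gain from one evaluation.* Define

$$Q(v)=\psi(v)+\Phi_{q,\eta}(m(u))+\langle p,m(v)-m(u)\rangle+\frac\delta{\rho^2}\|v-y\|^2.$$

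The models are Lipschitz. By Lemma 3(b), the subproblem objective therefore differs from $Q$ by $O(\|v-u\|^2)$ near $u$. So the convex function $Q$ has no feasible descent direction at $u$, and strong convexity gives

$$Q(v)\ge V_t+\frac\delta{\rho^2}\|v-u\|^2\qquad\text{on }\mathcal C.$$

Suppose $j$ is drawn, and put $\alpha_j=\min\{p_j,1/N\}$. By the lower bound in Lemma 3(b), the next subproblem objective is at least

$$Q(v)+p_j[l_j(v)-m_j(v)]_+\ge Q(v)+\alpha_j\big(l_j(v)-m_j(v)\big).$$

Since $N\alpha_j\le1$, the growth of $Q$ absorbs the quadratic term in (16). Also $V_{t+1}\ge V_t$. Thus

$$V_{t+1}-V_t\ge\alpha_j\Big[\frac{\xi_j}2-\frac\delta{32}\Big]_+.$$

The probability of drawing $j$, multiplied by $\alpha_j$, is at least $p_j/(2N)$. With (15), this gives

$$\mathbb E[X_t-X_{t+1}\mid\text{past}]\ge\frac1{2N}\Big(\frac{\langle p,\xi\rangle}2-\frac\delta{32}\Big)\ge\frac{\Gamma_t-\delta/8}{8N}. \tag{17}$$

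*Stopping.* Since $\Gamma_t\ge X_t$, inequality (17) implies

$$\mathbb EX_T\le\frac\delta8+\Big(1-\frac1{8N}\Big)^TN\delta\le\frac{3\delta}8.$$

Now sum (17) over $T\le t<T+8N$. Since $\tau$ is independent of the draws and uniform on this range,

$$\mathbb E\Gamma_\tau\le\frac\delta8+\mathbb EX_T\le\frac\delta2.$$

By Markov's inequality, an attempt succeeds with probability at least $1/2$. Each attempt uses at most $T+10N=O(N\log N)$ evaluations, which proves the lemma. □
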